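# Exponential Lower Bounds for Predictor-Wise MCMC in Zero-Inflated Additive Regression with Rare Non-Zero Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian additive models for zero-inflated counts are usually fitted by Markov chains that update one predictor at a time. We show that no choice of proposals makes this scheme mix rapidly when non-zero counts are rare. The setting is a correctly specified zero-inflated Poisson or negative binomial model with bounded predictors. Two additively separated groups of covariates, which vary jointly over a product set, affect the probability of excess zeros, and the same effects are available in the count part. Let ε be the order of the probability of a non-zero count. Suppose that ε is below a threshold that does not depend on the sample size n, and that nε is large relative to the size of the model. Then there is a region in which the effects on zero inflation are reversed, and every such sampler started at random in it keeps them reversed for exp(cnε) steps. For a fixed model with regular priors, this order of the exponent is exact. We also bound what starting values can achieve. If nε² is small, or nε³ under strong overdispersion, then for one of two true parameters even a stationary chain reports only reversed effects with probability at least about one half.

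*Key words: iteratively weighted least squares; Markov chain Monte Carlo; mixing time; zero-inflated negative binomial; zero-inflated Poisson.*

## 1 Introduction

Regression for zero-inflated and overdispersed counts involves up to three additive predictors: one for the probability π of an excess zero, one for the mean μ of the count part, and one for its dispersion δ. Klein, Kneib and Lang [2013] explore the posterior by cycling through these predictors, with Metropolis-Hastings proposals obtained from iteratively weighted least squares (IWLS) as in Gamerman [1997]. The scheme has become a standard tool of distributional regression [Umlauf et al., 2018]. Klein et al. also report mixing problems when all covariates enter all predictors for insurance data that consist mostly of zeros. Three remedies suggest themselves:

- Better proposals or larger blocks, ideally an exact draw of an entire predictor from its full conditional.
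- Additional variables, such as the second-level coefficients of a multilevel prior or latent indicators of excess zeros [Neelon, 2019].
- Better starting values, for example from backfitting.

This paper shows how far these remedies can go when non-zero counts are rare. The obstacle comes from the identity

$$\frac{e^{u}}{1+e^{g}}=\frac{e^{u-g}}{1+e^{-g}}. \tag{1}$$

It says that the expected response is unchanged if the predictor g for zero inflation changes sign and the count predictor compensates. Papadopoulos and Santos Silva [2012] pointed out this ambiguity for under-reported counts and related double-index models. It also arises when a zero-inflated model is fitted through its mean alone [Staub and Winkelmann, 2013]. The full zero-inflated likelihood is identifiable, so (1) may seem harmless for Bayesian inference. We show that it survives as a computational barrier.

Under the conditions of Section 2, with non-zero counts occurring at a sufficiently small rate of order ε, we obtain the following results:

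- Every predictor-wise sampler that starts at random from a good fit of the mean retains the direction of its initial effects on π for exp(cnε) steps, whether that direction is right or wrong. Under strong overdispersion, the start must also fit μ/δ. The number of coefficients may grow with n.
- If nε² is small, the data cannot reveal the direction. Under strong overdispersion, small nε³ suffices. A single chain nevertheless commits to one direction.
- At any larger sample size, a fixed number of backfitting steps is essentially blind to the direction, in the Poisson and the strongly overdispersed case.
- For a fixed model with regular priors, the best predictor-wise sampler has mixing time exp(Θ(nε)), whereas a crude joint update needs only polynomial time. In the saturated Poisson case with a single factor, predictor-wise sampling has polynomial relaxation time, so the requirement of two covariates cannot be dropped.

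Several related lower bounds are known. Johndrow et al. [2019] prove a polynomial slowdown of data augmentation for rare binary events, which can be avoided by changing the update. Exponential bounds despite posterior concentration have been obtained for local samplers in high dimensions [Yang et al., 2016, Bandeira et al., 2023]. Our bound already holds with six coefficients and allows steps of any size within a predictor. Samplers for mixtures are known to miss relabelled modes [Celeux et al., 2000], but those modes describe the same model, whereas ours lead to opposite conclusions. The polynomial guarantees of Belloni and Chernozhukov [2009] assume an approximately normal posterior and a suitable start, and so do not conflict with our results.

The passage from a bottleneck to a hitting time is classical [e.g., Jerrum, 1992], as is the covering argument for likelihood ratios [Wong and Shen, 1995]. The main new ingredient is Lemma B.1, which shows that additivity separates the two sides of (1) for all predictor-wise moves.

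Section 2 introduces the models and conditions, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplement.

## 2 Zero-Inflated Regression with Rare Non-Zero Counts

### 2.1 Observation Models

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent, with $x_i\sim Q$ and

$$p(y\mid x)=\pi\,1_{\{0\}}(y)+(1-\pi)\,\tilde p(y).$$

Here $\tilde p$ is Poisson with mean μ, or negative binomial with mean μ and variance $\mu+\mu^2/\delta$. We write

$$\operatorname{logit}\pi=g(x),\qquad \mu=\varepsilon e^{u(x)},\qquad m=(1-\pi)\mu=\mathrm E(y\mid x),$$

and distinguish three cases:

- **(A)** zero-inflated Poisson;
- **(B)** zero-inflated negative binomial with $\delta=e^{v(x)}$;
- **(C)** zero-inflated negative binomial with strong overdispersion, $\delta=\varepsilon e^{v(x)}$.

The number $\varepsilon\in(0,1]$ only shifts intercepts and need not be known to the analyst. In cases (A) and (B), most positive counts equal one. In case (C), they approximately follow a logarithmic distribution and may be large.

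### 2.2 Semiparametric Predictors

The parameter $\theta=(g,u,v)$ belongs to a space $V=V^\pi\times V^\mu\times V^\delta$ of dimension $d$, with $v$ omitted in case (A). Each factor is spanned by bounded basis functions, such as B-splines or regional indicators, and contains the constants. We write $\|\theta\|$ for the largest of the supremum norms of the components. The *mirror image* of θ is

$$\theta^*=(-g,\;u-g,\;v)\ \text{ in cases (A) and (B)},\qquad \theta^*=(-g,\;u-g,\;v-g)\ \text{ in case (C)}.$$

Mirroring preserves $m$, and in case (C) it also preserves $\mu/\delta$. Table 1 shows how little the distribution may change.

| $(\pi,\mu,\delta)$ | $y=0$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|---|
| (0.25, 0.08, 0.02) | .9762 | .0116 | .0047 | .0026 | .0015 | .0033 |
| (0.75, 0.24, 0.06) | .9770 | .0109 | .0046 | .0025 | .0016 | .0034 |

Table 1: A zero-inflated negative binomial distribution and its mirror image in case (C).

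The data are generated by $\theta_0\in V$, and the index 0 marks true quantities. For positive constants $q,\Delta,H$ we assume:

1. The covariates split as $x=(x_1,x_2)$, and every function in $V^\pi$ and $V^\mu$ has the form $f_1(x_1)+f_2(x_2)$. Moreover, $Q\ge q\,Q_1\otimes Q_2$ for some probability measures $Q_1,Q_2$.
2. Both groups affect zero inflation: for $j=1,2$ and independent $x_j,x_j'\sim Q_j$, the event $g_{0j}(x_j')-g_{0j}(x_j)\ge\Delta$ has probability at least $q$.
3. The mirror image $\theta_0^*$ belongs to $V$, and $\|\theta_0\|,\|\theta_0^*\|\le H$.

Arbitrary interactions within each group are allowed. Condition 2 holds for some $q$ and Δ whenever neither $g_{0j}$ is $Q_j$-almost surely constant. The inclusion $\theta_0^*\in V$ is automatic if all predictors contain the same terms.

To describe the direction of an effect, fix $\alpha\in(0,1/4)$ and let $\nu_j$ be the distribution of $(x_j,x_j')$ given the event in condition 2. Put

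$$O_\pm=\Big\{\theta:\ \nu_j\big(\pm[g_j(x_j')-g_j(x_j)]>0\big)\ge1-\alpha\ \text{ for } j=1,2\Big\}.$$

We call these disjoint sets the two *orientations*. Clearly $\theta_0\in O_+$ and $\theta_0^*\in O_-$. Since α and Δ can be chosen arbitrarily small, a parameter in $O_-$ ranks the covariate values in essentially the reverse of their true order. If $\theta_0^*$ generates the data instead, the reversed set is $O_+$.

### 2.3 Prior Specifications

Klein et al. [2013, Section 3.4] offer a safeguard that confines the predictors to a prescribed range. We impose such a range on the whole covariate space:

4. The prior Π is a probability measure on the set Θ of all $\theta\in V$ for which $\operatorname{logit}\pi$, $\log\mu$ and $\log\delta$ are bounded in absolute value by $K\ge1$. This set contains $\theta_0$ and $\theta_0^*$.

The prior is otherwise arbitrary. In particular, it may be a Gaussian smoothness prior with proper hyperpriors, restricted to Θ.

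## 3 Inference

### 3.1 Predictor-Wise Samplers

A *sampler* is a Markov chain on θ and possibly further variables, such as smoothing variances or latent indicators. Its kernels may depend on the data and on the iteration. All of them preserve one distribution whose θ-marginal is the posterior. The further variables are initialized from their conditional distribution given $\theta^{(0)}$.

Let $\ell(z)=\log(1+e^z)$ and $h=\Delta^2\ell''(H)/8$. Two parameters are *adjacent* if

$$\min\{\|g-g'\|_\infty,\ \|u-u'\|_\infty\}\le h.$$

A sampler is *predictor-wise* if consecutive states are always adjacent. This holds whenever each step leaves either $g$ or $u$ unchanged. It therefore covers IWLS updates with any working weights, multilevel updates, data augmentation and exact Gibbs sampling of entire predictors. Small joint steps in all predictors are covered as well.

### 3.2 Theoretical Results

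Let $U(\varrho,R)$ be the set of parameters with

$$\|\theta\|\le R,\qquad \|\log m-\log m_0\|_\infty\le\varrho,$$

and, in case (C), also $\|\log(\mu/\delta)-\log(\mu_0/\delta_0)\|_\infty\le\varrho$.

**Theorem 3.1.** *Assume conditions 1–4 in case (A), (B) or (C). There is a $\varrho\in(0,\min(h,1)]$, depending only on $q,\Delta,H,\alpha$, with the following property. For each $R\ge H+1$ there are $\varepsilon_0,c,C>0$, depending only on these quantities and $R$, such that if*

$$\varepsilon\le\varepsilon_0\qquad\text{and}\qquad n\varepsilon\ge C\,dK,$$

*then the statement below holds for a set of data of probability at least $1-3e^{-cn\varepsilon}$.*

*For every predictor-wise sampler, and every starting distribution on $U=U(\varrho,R)$ with density at most $M$ with respect to Π,*

$$\Pr\big(\theta^{(0)},\dots,\theta^{(T)}\text{ all have the same orientation}\mid\text{data}\big)\ \ge\ 1-TMe^{-cn\varepsilon}.$$

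*The starting distribution may depend on the data. The balls of radius $\varrho/2$ around $\theta_0$ and $\theta_0^*$ lie in $U\cap O_+$ and $U\cap O_-$, respectively.*

To see what this means, fix $\varepsilon\le\varepsilon_0$, the model and a prior with full support, and let $n\to\infty$. The model is identifiable, so the posterior is consistent [Schwartz, 1965]. Start the chain from the prior restricted to the ball around $\theta_0^*$, so that $M$ is constant. Then exponentially many consecutive draws are reversed.

When all draws are reversed, Markov's inequality gives a consequence for interval estimates. For all but a $\nu_j$-fraction $40\alpha$ of the pairs, the equal-tailed 95% interval for $g_j(x_j')-g_j(x_j)$ computed from the run lies below zero. The true contrast is at least Δ.

### 3.3 Starting Values

The next result allows the chain to start from the posterior itself. Put $k=2$ in cases (A) and (B), and $k=3$ in case (C).

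**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $\Pi(U)>0$. Run a predictor-wise sampler from any distribution with density at most $M$ with respect to the posterior. Let $F$ be the event that $\theta^{(0)},\dots,\theta^{(T)}$ are all reversed relative to the parameter that generated the data. Then*

$$\Pr{}_{\theta_0}(F)+\Pr{}_{\theta_0^*}(F)\ \ge\ 1-C\sqrt{n\varepsilon^k}-\Big(3+\frac{(T+1)M}{\Pi(U)}\Big)e^{-cn\varepsilon}.$$

Suppose that $n\varepsilon\to\infty$, $n\varepsilon^k\to0$, and $T$, $M$ and $1/\Pi(U)$ are subexponential in $n\varepsilon$. For one of the two true parameters, the entire run is then reversed with probability at least $1/2-o(1)$.

This false certainty comes from the sampler. If Π is mirror invariant and supported on a fixed ball, Lemma A.1 shows that $(\theta,\text{data})$ and $(\theta^*,\text{data})$ have joint laws within $C\sqrt{n\varepsilon^k}$ in total variation. Under the prior predictive distribution, the exact posterior is thus nearly mirror invariant.

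For larger samples one might hope that backfitting [Klein et al., 2013, Section A] finds the right orientation. We consider a fixed sequence of $J$ penalized IWLS steps

$$\beta\leftarrow\beta+(Z'WZ+\Lambda)^{-1}(Z's-\Lambda\beta). \tag{2}$$

Each step updates the coefficients β of one term of $g$, $u$ or $v$, or of the whole function. Here $s$ is the score vector, $W$ contains the expected information weights, and Λ is a fixed positive semidefinite penalty. The basis of each block is assumed to have a nonsingular Gram matrix under $Q$. The iteration begins at a fixed θ, in which μ may be replaced by the sample mean. Denote its result by $\hat\theta$.

**Theorem 3.3.** *Assume conditions 1–3 in case (A) or (C), and fix $V$, $Q$, $R$ and the iteration above. There are $\varepsilon_0,C>0$ such that for $\varepsilon\le\varepsilon_0$ and $n\varepsilon\ge1$,*

$$\Pr{}_{\theta_0^*}\big(\hat\theta\in U(\varrho/2,R+1)\cap O_+\big)\ \ge\ \Pr{}_{\theta_0}\big(\hat\theta\in U(\varrho/4,R)\cap O_+\big)-C\varepsilon-\frac{C}{n\varepsilon}.$$

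The event on the right is a good fit with the correct orientation. The event on the left is a good fit with the wrong one. Success under $\theta_0$ is therefore matched by failure under $\theta_0^*$, however large $n$ is. If the prior density is bounded below near $\hat\theta$, Theorem 3.1 applies after an arbitrarily small fixed random perturbation of $\hat\theta$, so the subsequent chain does not repair the failure. The theorem makes no claim that backfitting converges.

### 3.4 Sharpness

The *mixing time* is the first $T$ at which the law of $\theta^{(T)}$ is within $1/4$ of the posterior in total variation for every starting distribution.

**Theorem 3.4.** *Assume conditions 1–3, and fix $V$ and $R\ge H+1$. Fix a prior on $\{\|\theta\|\le R\}$ with independent predictors and a density bounded above and away from zero. There are $\varepsilon_0,c,C>0$ such that for $\varepsilon\le\varepsilon_0$ and $n\varepsilon\ge C\log(1/\varepsilon)$, with probability at least $1-3e^{-cn\varepsilon}$:*

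*(i) every predictor-wise sampler has mixing time at least $e^{cn\varepsilon}$;*

*(ii) the Gibbs sampler that draws each predictor exactly in turn has mixing time at most $e^{Cn\varepsilon}$;*

*(iii) the Metropolis-Hastings sampler that proposes all predictors jointly from the prior has mixing time at most $C(n\varepsilon)^d$.*

Identity (1) also holds with a single covariate. On its own, however, it does not create a barrier.

**Proposition 3.5.** *In case (A), let $x$ be a factor with $S$ levels, let both predictors be saturated, and let the prior be uniform on $\{\|\theta\|\le R\}$. Suppose that the positive counts average at most two within each level that has any. Then the random-scan coordinate Gibbs sampler has spectral gap at least $cn^{-6}$, where $c$ depends only on $R$ and $S$.*

The condition on the counts is the typical situation when ε is small and $n\varepsilon$ is large. We have not optimized the exponent.

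## 4 Summary and Conclusions

When non-zero counts are rare and two additive effects act on zero inflation, the mean contains an interaction that the count predictor cannot absorb. Giving up this interaction costs order $n\varepsilon$ in log-likelihood. Reversing both effects preserves it and costs much less. A predictor-wise sampler must give up the fit of the mean in order to change direction, and better proposals cannot change this.

The threshold $\varepsilon_0$ is not explicit. We therefore do not claim that this barrier explains the behaviour seen in either application of Klein et al. [2013]. Numerical thresholds for realistic designs remain to be found.

The results suggest a simple check: start a second chain at the mirror image of the fitted predictors, and compare the effects and likelihoods of the two runs. Joint proposals built on the mirror map are a natural next step, although we have not proved that they mix rapidly.

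# Supplement

In Sections A–C, the constants $c,C>0$ depend only on $q,\Delta,H,\alpha$ and may change from line to line. A subscript $R$ indicates further dependence on $R$. We write $L$ for the likelihood, $\bar L=\int L\,d\Pi$, and $d_H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$.

## A Properties of the Observation Models

In cases (B) and (C), put

$$r=\frac{\mu}{\mu+\delta},\qquad \kappa=\delta r=\mu(1-r),\qquad \lambda=-\delta\log(1-r).$$

In case (A), put $r=0$ and $\kappa=\lambda=\mu$. Then $\kappa\le\lambda\le\mu$, and

$$p(0)=1-(1-\pi)(1-e^{-\lambda}),\qquad p(y)=m(1-r)e^{-\lambda}\prod_{j=1}^{y-1}\frac{\kappa+jr}{j+1}\quad(y\ge1). \tag{A.1}$$

It follows that

$$p(y)\le m\,\xi^{y-1}\quad(y\ge1),\qquad \xi=\max(\kappa,r). \tag{A.2}$$

Let $\|\theta\|\le R$ and let ε be small. Then $\xi\le C_R\varepsilon$ in cases (A) and (B), while $c_R\le r\le\xi\le1-c_R$ in case (C). In all cases, $\mathrm E y^3\le C_R\varepsilon$.

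For $y\ge1$, the derivatives of $\log p(y)$ with respect to $g$, $u$ and $v$ are

$$-\pi,\qquad (1-r)(y-\mu),\qquad \sum_{j=0}^{y-1}\frac{\delta}{\delta+j}-\lambda+(1-r)(\mu-y). \tag{A.3}$$

For $y=0$, the last two expressions are multiplied by $(1-\pi)e^{-\lambda}/p(0)\le1$, and the first is replaced by $\pi(1-p(0))/p(0)\le\mu$. The absolute values of the derivatives sum to at most $4(y+\mu)$. Hence, for all $\theta,\theta'$,

$$|\log p_\theta(y)-\log p_{\theta'}(y)|\le4\big(y+\max(\mu,\mu')\big)\|\theta-\theta'\|. \tag{A.4}$$

**Lemma A.1.** *Let $\|\theta\|\le R$, and let $p,p^*$ be the distributions under $\theta,\theta^*$ at the same $x$. For sufficiently small ε,*

$$\sum_y y\,|p(y)-p^*(y)|\le C_R\varepsilon^2,\qquad d_H^2(p,p^*)\le C_R\varepsilon^k.$$

*Proof.* Note that $\|\theta^*\|\le2R$ and $|p(0)-p^*(0)|\le\sum_{y\ge1}|p(y)-p^*(y)|$.

In cases (A) and (B), both $p(1)$ and $p^*(1)$ equal $m+O(\varepsilon^2)$. The terms with $y\ge2$ contribute $O(\varepsilon^2)$ by (A.2). This gives the first bound, and the second follows from $d_H^2\le\sum_y|p-p^*|$.

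In case (C), $m$ and $r$ are unchanged, $r\ge c_R$, and κ and λ are $O(\varepsilon)$ for both parameters. By (A.1), $|\log p(y)-\log p^*(y)|\le C_R\varepsilon y$ for $y\ge1$. Therefore

$$|p(y)-p^*(y)|\le C_R\,\varepsilon y\max\{p(y),p^*(y)\}.$$

Both second moments are $O(\varepsilon)$, which gives the first bound. In $d_H^2\le\sum_y(p-p^*)^2/\max(p,p^*)$, the positive counts contribute $O(\varepsilon^3)$ and the zero contributes $O(\varepsilon^4)$. □

**Lemma A.2.** *For all $\varepsilon\le1$, all $x$ and all θ, the inequality $|\log m-\log m_0|>h$ at $x$ implies $d_H^2(p,p_0)\ge c\varepsilon$ at $x$.*

*Proof.* Otherwise there is a sequence of values of ε and of the two parameters, the true one bounded by $H$, along which $|\log(m/m_0)|>h$ and $d_H^2/\varepsilon\to0$. Since $p_0(y)/\varepsilon$ is bounded for $y\ge1$, we get $(p(y)-p_0(y))/\varepsilon\to0$ for $y=1,2,3$.

Pass to a subsequence on which $p_0(1)/\varepsilon$ has a positive limit and $(\kappa_0,r_0)$ converges. The limit of $r_0$ is below one because $\mu_0/\delta_0\le e^{2H}$. Now $p(1)/p_0(1)\to1$, and the ratios

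$$\frac{2p(2)}{p(1)}=\kappa+r,\qquad \frac{6p(3)}{p(1)}=(\kappa+r)(\kappa+2r)$$

have the same limits as their true counterparts. In particular, $(\kappa,r)$ is bounded. The two ratios form a continuous injective function of $(\kappa,r)\in[0,\infty)\times[0,1]$, so $(\kappa,r)$ has the same limit as $(\kappa_0,r_0)$.

Finally, $m=p(1)e^\lambda/(1-r)$, and $\lambda=-\kappa\log(1-r)/r$ extends continuously to $r=0$. Thus $m/m_0\to1$, a contradiction. □

## B Separation of the Two Orientations

Define the set of parameters that fit the mean at most covariate values,

$$G=\big\{\theta\in V:\ Q(|\log m-\log m_0|>h)\le\alpha q^3/4\big\}.$$

**Lemma B.1.** *We have $G\subset O_+\cup O_-$, and adjacent elements of $G$ have the same orientation.*

*Proof.* Draw $(x_1,x_1')\sim\nu_1$ and $(x_2,x_2')\sim\nu_2$ independently. They span a rectangle whose corners we label $00,10,01,11$, a digit 1 indicating a primed coordinate. Put $t_j=g_j(x_j')-g_j(x_j)$ and

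$$I=\ell(g_{11})-\ell(g_{10})-\ell(g_{01})+\ell(g_{00}),\qquad D=\ell(g_{11})-\ell(g_{00}),$$

where $g_{ab}$ is the value of $g$ at corner $ab$.

*Step 1: one rectangle.* By additivity of $g$,

$$I=\int_0^{t_1}\!\!\int_0^{t_2}\ell''(g_{00}+a+b)\,db\,da. \tag{B.1}$$

If $I>0$, then $t_1$ and $t_2$ therefore have the same non-zero sign. If they are positive, then $\ell(g_{10})+\ell(g_{01})\ge2\ell(g_{00})$, so $D\ge I$. If they are negative, then $\ell(g_{10})+\ell(g_{01})\ge2\ell(g_{11})$, so $D\le-I$.

At the true parameter, (B.1) gives $I_0\ge\Delta^2\ell''(H)=8h$. Call the rectangle *good for θ* if $|\log m-\log m_0|\le h$ at all four corners. We have

$$\ell(g)=\log\varepsilon+u-\log m, \tag{B.2}$$

and the additive function $u$ cancels from $I$. On a good rectangle it follows that $I\ge I_0-4h\ge4h$, and hence

$$\operatorname{sign}t_1=\operatorname{sign}t_2=\operatorname{sign}D,\qquad |D|\ge4h. \tag{B.3}$$

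*Step 2: most rectangles agree.* By conditions 1 and 2, each corner has distribution at most $Q/q^3$. For $\theta\in G$, the rectangle is thus good with probability at least $1-\alpha$. Let $a_j=\Pr(t_j>0)$ and $b_j=\Pr(t_j<0)$. Independence and (B.3) give

$$a_1a_2+b_1b_2\ge1-\alpha.$$

Since $a_j+b_j\le1$, this implies $\max(a_j,b_j)\ge1-\alpha$ for both $j$. The two maxima belong to the same sign, since otherwise the left side would be at most $2\alpha<1-\alpha$. Hence $\theta\in O_+\cup O_-$.

*Step 3: adjacent parameters.* Let $\theta,\theta'\in G$ be adjacent. With probability at least $1-4\alpha>0$, the rectangle is good for both, and for each of them the sign of $t_1$ equals its orientation. Fix such a rectangle.

If $\|g-g'\|_\infty\le h$, then $|D-D'|\le2h$. If $\|u-u'\|_\infty\le h$, then (B.2) gives $|\ell(g)-\ell(g')|\le3h$ at each corner, so $|D-D'|\le6h$. By (B.3), opposite orientations would require $|D-D'|\ge8h$. □

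## C Lower Bounds

**Lemma C.1.** *There are $b,C_1>0$ and $\varrho\in(0,\min(h,1)]$, independent of $R$, with the following property. If $\varepsilon\le c_R$ and $n\varepsilon\ge CdK$, then with probability at least $1-3e^{-c_Rn\varepsilon}$,*

$$\sum_iy_i\le C_1n\varepsilon,\qquad \sup_{\Theta\setminus G}L\le e^{-2bn\varepsilon}L(\theta_0),\qquad \inf_{U(\varrho,R)}L\ge e^{-bn\varepsilon}L(\theta_0).$$

*Proof.* By (A.2), $\mathrm E_0e^{ty}\le1+C\varepsilon$ for some fixed $t>0$. For large $C_1$, Chernoff's bound gives the first inequality with probability at least $1-e^{-n\varepsilon}$.

*Upper bound.* Lemma A.2 and the definition of $G$ provide a $b>0$ such that $\int d_H^2(p_\theta,p_0)\,dQ\ge4b\varepsilon$ for all $\theta\notin G$. For such θ we have $\mathrm E_0\sqrt{L(\theta)/L(\theta_0)}\le e^{-2bn\varepsilon}$, and Markov's inequality yields

$$\Pr\big(L(\theta)>e^{-3bn\varepsilon}L(\theta_0)\big)\le e^{-bn\varepsilon/2}. \tag{C.1}$$

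Take a maximal ζ-separated subset of $\Theta\setminus G$, where $\zeta=b\varepsilon/\{4(C_1+e^K)\}$. Since Θ is a ball of radius $K$, this net has at most $(1+2K/\zeta)^d$ points. That number is at most $e^{CdK}$, because $\theta_0\in\Theta$ implies $1/\varepsilon\le e^{K+H}$.

If $n\varepsilon/(dK)$ is large enough, the event in (C.1) therefore occurs at no point of the net, except with probability $e^{-bn\varepsilon/4}$. By (A.4) and the first inequality, moving a distance ζ within Θ changes $\log L$ by at most $bn\varepsilon$. This proves the second inequality.

*Lower bound.* Let $\theta\in U(\varrho,R)$ with $\varrho\le1$. For a zero count,

$$\log p(0)\ge-m\lambda/\mu,\qquad \log p_0(0)\le-m_0\lambda_0/\mu_0+\lambda_0^2/2,$$

the first by Jensen's inequality. In cases (A) and (B), $\lambda/\mu\le1$ and $\lambda_0/\mu_0\ge1-C\varepsilon$. In case (C), $\lambda/\mu=\ell(w)e^{-w}$ with $w=\log(\mu/\delta)$, and the logarithm of this function is 1-Lipschitz. In all cases,

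$$\log\{p(0)/p_0(0)\}\ge-C(\varrho+\varepsilon)\varepsilon.$$

For $y\ge1$ we use (A.1). In cases (A) and (B), $r$ and λ are $O(\varepsilon)$, and $(\kappa+jr)/(\kappa_0+jr_0)\ge c_R$. In case (C), $\log r$ and $\log(1-r)$ are 1-Lipschitz in $w$, and $\kappa+jr=r(\delta+j)$ with $\delta=O(\varepsilon)$. Consequently,

$$\log\{p(y)/p_0(y)\}\ge-(2\varrho+C_R\varepsilon)y-C_R'(y-1),$$

where the last term is absent in case (C).

Sum these bounds over the sample. Using $\sum y_i\le C_1n\varepsilon$, first choose ϱ independently of $R$, and then ε, so small that all terms but the last total at least $-bn\varepsilon/2$. In cases (A) and (B), (A.2) gives $\mathrm E_0e^{(y-1)_+}\le1+C\varepsilon^2$. Hence, for small ε,

$$\Pr\Big(C_R'\sum_i(y_i-1)_+>\frac{bn\varepsilon}2\Big)\le\exp\Big(Cn\varepsilon^2-\frac{bn\varepsilon}{2C_R'}\Big)\le e^{-c_Rn\varepsilon}.$$

This proves the third inequality. □

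*Proof of Theorem 3.1.* Work on the event of Lemma C.1. The initial state has density at most $M\bar L/\inf_UL$ with respect to the invariant distribution. By invariance, the same bound holds at every later time. Thus

$$\Pr(\theta^{(t)}\notin G\mid\text{data})\le\frac{M\bar L}{\inf_UL}\cdot\frac{\sup_{\Theta\setminus G}L}{\bar L}\le Me^{-bn\varepsilon}.$$

Since $U\subset G$, all states up to time $T$ lie in $G$, except with probability $TMe^{-bn\varepsilon}$. By Lemma B.1, they then have the same orientation.

Both $\log m$ and $\log(\mu/\delta)$ are 2-Lipschitz in θ, so the two balls lie in $U$. Their elements are adjacent to the respective centres, which determines their orientations. □

*Proof of Theorem 3.2.* Let $F_\pm$ be the event that all $T+1$ states lie in $O_\pm$. On the event of Lemma C.1, the posterior probability of $\Theta\setminus G$ is at most $e^{-bn\varepsilon}/\Pi(U)$. Invariance and Lemma B.1 give

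$$\Pr{}_{\theta_0}(F_-)+\Pr{}_{\theta_0}(F_+)\ge1-3e^{-c_Rn\varepsilon}-\frac{(T+1)Me^{-bn\varepsilon}}{\Pi(U)}.$$

Squared Hellinger distance is subadditive over independent observations. By Lemma A.1, the laws of the data under $\theta_0$ and $\theta_0^*$ are therefore within $C\sqrt{n\varepsilon^k}$ in total variation. The run is a randomized function of the data, so

$$\Pr{}_{\theta_0^*}(F_+)\ge\Pr{}_{\theta_0}(F_+)-C\sqrt{n\varepsilon^k}.$$

Finally, $F=F_-$ under $\theta_0$ and $F=F_+$ under $\theta_0^*$. □

## D Backfitting

*Proof of Theorem 3.3.* Constants may now depend on everything fixed in the theorem. Generate samples under $\theta_0$ and $\theta_0^*$ with the same covariates, coupling each pair $y_i,y_i^*$ maximally. Put

$$\Gamma=\frac1{n\varepsilon}\sum_i(y_i+y_i^*)\,1\{y_i\ne y_i^*\}.$$

Lemma A.1 gives $\mathrm E\,\Gamma\le C\varepsilon$. By Chebyshev's inequality, two properties hold except with probability $C/(n\varepsilon)$. Every block satisfies $Z'Z\ge cnI$, and both sample means lie in $[c\varepsilon,C\varepsilon]$. We work on this event.

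Fix a bounded ball of parameters, and take ε small depending on its radius. By (A.1), all first and second derivatives of $\log p(y)$ are bounded there by $C(y+\varepsilon)$. For $y=0$, this uses that λ is ε times a fixed smooth function of the predictors. Hence the normalized score $(Z's-\Lambda\beta)/(n\varepsilon)$ is bounded and Lipschitz in θ. At a common θ, its values for the two samples differ by at most $C\Gamma$.

Each weight has the form $w=\sum_yp(y)s(y)^2$ and does not depend on the responses. Since $\mathrm Ey^3\le C\varepsilon$, the weight and its first derivatives are $O(\varepsilon)$. By (A.3), the scores at $y=1$ are $-\pi$, $(1-r)(1-\mu)$ and, in case (C), $r-\lambda+\kappa$. All are bounded away from zero, so $w\ge p(1)s(1)^2\ge c\varepsilon$. The inverse of $(Z'WZ+\Lambda)/(n\varepsilon)$ is therefore bounded and Lipschitz in θ, and it is the same function for both samples.

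A step (2) thus maps a fixed ball into a larger fixed ball. It turns a discrepancy $e$ between the two iterations into one of at most $C(e+\Gamma)$. The initial values are bounded and differ by at most $C\Gamma$. By induction over the $J$ steps, so do the final values.

By Markov's inequality, the final discrepancy exceeds $\varrho/8$ with probability at most $C\varepsilon$. Otherwise, if the first result lies in $U(\varrho/4,R)\cap O_+$, the second lies in $U(\varrho/2,R+1)$ and is adjacent to it. Lemma B.1 places the second result in $O_+$. □

## E Sharpness

*Proof of Theorem 3.4.* Condition 4 holds with $K=R+\log(1/\varepsilon)$. Work on the event of Lemma C.1.

(i) Start from the prior restricted to either ball in Theorem 3.1, so that $M$ is a constant. As long as $TMe^{-bn\varepsilon}<1/4$, the two laws of $\theta^{(T)}$ give mass above $3/4$ to the disjoint sets $O_+$ and $O_-$, respectively. They cannot both be within $1/4$ of the posterior.

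(ii) By (A.4), $\log L$ is $Cn\varepsilon$-Lipschitz on the support of Π, and so has oscillation at most $Cn\varepsilon$. Each full conditional dominates $e^{-Cn\varepsilon}$ times the prior of its predictor. One sweep therefore dominates $e^{-3Cn\varepsilon}\Pi$, and Doeblin's bound applies.

(iii) As in Mengersen and Tweedie [1996], the kernel dominates $\{L(\theta')/\sup L\}\,\Pi(d\theta')$, a measure of mass $\bar L/\sup L$. The support is a convex body, so the ball of radius $1/(n\varepsilon)$ around a maximizer of $L$ has prior mass at least $c(n\varepsilon)^{-d}$. On this ball $L\ge c\sup L$. Hence $\bar L/\sup L\ge c(n\varepsilon)^{-d}$, and Doeblin's bound applies again. □

*Proof of Proposition 3.5.* The posterior is a product over levels. By tensorization, it suffices to treat one level, at the cost of a factor $S$ in the gap. Suppose this level has $n'$ observations, of which $N$ are positive, with total $Y\le2N$.

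Put $a=\log(1-\pi)$ and $z=\log(1-e^{-\mu})$. This maps the square $[-R,R]^2$ homeomorphically onto a rectangle, and

$$\log L=(n'-N)\log(1-e^{a+z})+Na+\{Y\log\mu-N\mu\}+\text{const}.$$

The first two terms are concave in $(a,z)$. Since $d\mu/dz=e^\mu-1$, the $z$-derivative of the braced term is $Y\int_0^1e^{\mu t}dt-N(e^\mu-1)$. The derivative of this expression in μ is at most $(Y/2-N)e^\mu\le0$. Thus $\log L$ is concave in $(a,z)$. Any two points of the square are consequently joined by a path on which $L$ is at least the smaller of its endpoint values.

Let $P$ be the posterior, and divide the square into $n^2$ equal cells. By (A.4), $\log L$ is $Cn$-Lipschitz, so the density varies by a bounded factor over neighbouring cells. Following the paths above, any cells $B,B'$ are joined by a chain of at most $n^2$ cells, in which consecutive cells share a side and each has mass at least $c\min\{P(B),P(B')\}$.

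Let $\mathcal E(f)$ be the Dirichlet form of the Gibbs sampler, and let $f_B$ be the Lebesgue average of $f$ over $B$. Under the uniform distribution on a rectangle, the variance is at most the sum of the two expected conditional variances. Each of these can only increase if we centre at the conditional mean under $P$ instead. Applying this to one cell, and to two cells $B_1,B_2$ sharing a side, gives

$$\int_B(f-f_B)^2dP\le C\mathcal E(f),\qquad P(B_1)(f_{B_1}-f_{B_2})^2\le C\mathcal E(f).$$

Summing the differences along a chain yields

$$P(B)P(B')(f_B-f_{B'})^2\le Cn^4\max\{P(B),P(B')\}\,\mathcal E(f).$$

The maxima sum to at most $2n^2$ over all pairs of cells. Adding the within-cell terms gives $\operatorname{Var}_Pf\le Cn^6\mathcal E(f)$. □
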